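# Mixed-integer linearization without radius resets: uniform criticality with an optimal number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Marchi proposed a trust region method that minimizes a smooth function over a mixed-integer linear set by solving mixed-integer linear programs (MILPs). We show that one of its two radius rules can lead to a noncritical limit, while the other loses a logarithmic factor. We introduce a third rule, which tests a rejected radius again only after the iterates have moved by half of it. Accumulation points are then critical even with inexact MILP solves, a merely continuous gradient and, for rational constraints, unbounded integer variables. If the gradient is Lipschitz continuous, $O(\varepsilon^{-2})$ MILPs bring the criticality measure divided by the radius below $\varepsilon$, for all small radii at once. We prove a matching lower bound for black-box methods. Under a Łojasiewicz inequality the real-valued iterates converge, at a linear rate per MILP for quadratic objectives.

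**AMS MSC.** 65K05, 90C11, 90C30, 90C60.

## 1 Introduction

When a nonlinear cost is minimized under linear and integrality constraints, a MILP solver can take care of the combinatorial part while a trust region controls the linearization error. The solver calls then dominate the effort. We ask what such a scheme can certify, and how many calls it needs, for the problem

$$
\text{minimize}\quad f(x):=f_1(u)+\langle f_2,z\rangle\quad\text{over}\quad x=(u,z)\in\mathcal X:=\{(u,z)\in\mathbb R^d\times\mathbb Z^n\mid Au+Bz\le b\}. \tag{P}
$$

We use the partial localization of De Marchi [5]. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and let $\|x\|_{\rm PL}:=\|u\|$. For $x\in\mathcal X$ and $\Delta\ge0$ put

$$
\mathcal X(x,\Delta):=\{w\in\mathcal X\mid \|w-x\|_{\rm PL}\le\Delta\},\qquad
\Psi(x;\Delta):=\sup_{w\in\mathcal X(x,\Delta)}\langle\nabla f(x),x-w\rangle. \tag{1}
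$$

The point $x$ is *critical* if $\Psi(x;\Delta)=0$ for some $\Delta>0$. The subproblem in (1) is a MILP when the norm is polyhedral. Throughout, $\mathcal X$ is nonempty and the following hold.

- **(H1)** The function $f_1\colon\mathbb R^d\to\mathbb R$ is continuously differentiable.
- **(H2)** Either the feasible values of $z$ form a bounded set, or $B$ is rational and $\langle f_2,z\rangle$ is bounded below on every set $\mathcal X(x,\Delta)$.

The last condition only says that the subproblems are bounded, which is automatic if $\inf_{\mathcal X}f>-\infty$.

The main theorem of [5], Theorem 3.7 in the arXiv numbering used here, asserts that the accumulation points of a sequential linearization method are critical. It assumes a locally Lipschitz gradient, bounded integer variables and exact MILP solutions. It allows either a classical ratio-based radius update or a reset of the radius at each iteration. It does not bound the number of MILPs or address convergence of the whole sequence.

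**Related Work.** The criticality concept of [5] also underlies the Lagrangian methods in [6]. For complementarity constraints, Kirches, Larson, Leyffer and Manns [9] reset the radius to prevent its premature collapse. Manns [11] avoids resets under structural assumptions, which he verifies for integer control problems on one-dimensional domains. Audet, Bouchet and Bourdin [2] found a failure of direct search on discontinuous functions that resembles the one described below.

For projected gradient descent on a closed set, Olikier and Waldspurger [13] obtain Bouligand stationary accumulation points from a continuous gradient. Convergence of the whole sequence is known for proximal methods under Łojasiewicz-type conditions [1, 8]. Applied to (P), these methods need mixed-integer quadratic subproblems, and they localize $z$ as well as $u$. Recent rates for linear minimization over trust regions [14] concern convex sets.

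**Contributions and Outline.** Section 2 introduces a uniform version of criticality and examines the two existing radius rules. It shows that [5, Theorem 3.7] is false for the ratio-based rule, for every admissible choice of parameters. Section 3 presents a new rule and three results about it.

- Theorem 3.5 gives criticality under (H1)–(H2) with inexact solves. For a locally Lipschitz gradient it adds $\Psi(\bar x;\Delta)\le\sigma\Delta^2$ on a prescribed range of radii, with $\sigma$ determined by the Lipschitz constant and the algorithmic parameters.
- Theorem 3.7 bounds the number of MILPs by $O(\varepsilon^{-2})$ for the measure $\Psi(x;\Delta)/\Delta$, whose study is proposed in the final remarks of [5].
- Theorem 3.8 gives convergence of the real-valued iterates, with rates.

Section 4 proves that the order $\varepsilon^{-2}$ cannot be improved by any black-box method based on convex models of $f_1$.

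## 2 Optimality Concepts and Approach

We first express criticality as a growth condition on $\Psi$. We then explain why a new radius rule is needed.

### 2.1 Optimality concepts

Let $P_z:=\{u\mid Au\le b-Bz\}$ be the slice of $\mathcal X$ at $z$. For a convex set $U\subseteq\mathbb R^d$ define

$$
E_U(r):=\sup\{|f_1(v')-f_1(v)-\langle\nabla f_1(v),v'-v\rangle| \;:\; v,v'\in U,\ \|v'-v\|\le r\}.
$$

This nondecreasing function also bounds the linearization error of $f$, because $f$ is linear in $z$. If $U$ is bounded, then $E_U(r)=o(r)$ as $r\downarrow0$, by uniform continuity of $\nabla f_1$. If $\nabla f_1$ is $L$-Lipschitz on $U$, from $\|\cdot\|$ to $\|\cdot\|_*$, then $E_U(r)\le Lr^2/2$.

**Lemma 2.1.** *For all $\bar x\in\mathcal X$ and $\Delta>0$ there is a finite set $Z\subset\mathbb Z^n$ such that each $(u,z)\in\mathcal X(\bar x,\Delta)$ admits $z'\in Z$ with $u\in P_{z'}$ and $\langle f_2,z'\rangle\le\langle f_2,z\rangle$. In particular, the supremum in (1) is attained.*

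*Proof.* Only the second case of (H2) needs an argument. Scale the constraints so that $B$ is integral. Then $(u,z)\in\mathcal X$ if and only if $z\in\mathbb Z^n$ and $Bz\le\lfloor b-Au\rfloor$. The right-hand side takes finitely many values $\beta$ on $\mathcal X(\bar x,\Delta)$.

For each of them, the program $\min\{\langle f_2,z\rangle\mid Bz\le\beta,\ z\in\mathbb Z^n\}$ is feasible and bounded. The convex hull of the integer points of a rational polyhedron is a polyhedron [12], so the minimum is attained. Let $Z$ contain one minimizer for each $\beta$. ∎

**Lemma 2.2.** *A point $\bar x\in\mathcal X$ is critical if and only if $\Psi(\bar x;\Delta)=o(\Delta)$ as $\Delta\downarrow0$.*

*Proof.* Necessity follows from the monotonicity of $\Psi(\bar x;\cdot)$. For sufficiency, take $Z$ from Lemma 2.1 with radius 1 and let $\psi_z(u):=\langle\nabla f(\bar x),\bar x-(u,z)\rangle$. It is enough to show, for each $z\in Z$, that $\psi_z\le0$ on $P_z$ near $\bar u$.

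If $\bar u\notin P_z$, this is vacuous because $P_z$ is closed. Otherwise $\psi_z(\bar u)\le\Psi(\bar x;\Delta)$ for all $\Delta$, so $\psi_z(\bar u)\le0$. If this inequality is strict, continuity gives the claim. If $\psi_z(\bar u)=0$, then for $u\in P_z$ and $t\downarrow0$ the convexity of $P_z$ gives

$$
t\,\psi_z(u)=\psi_z(\bar u+t(u-\bar u))\le\Psi(\bar x;t\|u-\bar u\|)=o(t).
$$

Hence $\psi_z(u)\le0$. ∎

The radius that witnesses criticality may be arbitrarily small. The following notion covers a prescribed range of radii. It plays the role that criticality with a prescribed stepsize plays for proximal methods [15].

**Definition 2.3** (stability). Let $\sigma>0$ and let $I$ be an interval of radii. A point $\bar x\in\mathcal X$ is *$\sigma$-stable on $I$* if $\Psi(\bar x;\Delta)\le\sigma\Delta^2$ for all $\Delta\in I$.

If $\nabla f_1$ is $L$-Lipschitz, every global minimizer is $L/2$-stable on $(0,\infty)$. By Lemma 2.2, stability on $(0,r)$ implies criticality.

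For given $\sigma$ and $r$ the converse fails. Minimize $-z$ subject to $u=\tau z$ and $z\in\{0,1\}$, with $\tau>0$. The origin is critical, but $\Psi(0;\tau)=1>\sigma\tau^2$ for small $\tau$.

### 2.2 From ratio tests and resets to records

The method of [5] starts from $x^0\in\mathcal X$, a radius $r_0$ and the merit value $m_0=f(x^0)$. Its parameters are $\varrho,\kappa\in(0,1)$ and $\kappa_m\in(0,1]$. At $x^k$, with trial radius $\Delta$, it computes a maximizer $w$ in (1) and the ratio $(m_k-f(w))/\Psi(x^k;\Delta)$.

If the ratio is below $\varrho$, the method tries again with radius $\kappa\Delta$. Otherwise it sets $x^{k+1}=w$, $\Delta_k=\Delta$ and $m_{k+1}=(1-\kappa_m)m_k+\kappa_mf(w)$. Consequently

$$
f(x^{k+1})\le m_{k+1}\le m_k-\kappa_m\varrho\,\Psi(x^k;\Delta_k).
$$

The first radius of the next iteration is chosen in one of two ways.

- The *ratio rule* takes $\kappa\Delta_k$, $\Delta_k$ or $\Delta_k/\kappa$ according to whether the ratio is below $\varrho_1$, in $[\varrho_1,\varrho_2)$, or at least $\varrho_2$. Here $\varrho\le\varrho_1<\varrho_2<1$.
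- The *reset rule* takes a value in a fixed interval $[\Delta_{\min},\Delta_{\max}]\subset(0,\infty)$.

In this subsection the norm is $\ell_\infty$, and $G$ is the countable additive group generated by the numbers $\kappa^jr_0$, $j\in\mathbb Z$.

**Proposition 2.4.** *For every choice of parameters, there are an instance of (P) and a starting point from which the method of [5], with the ratio rule and zero tolerance, converges to a noncritical point. The instance has a convex quadratic objective, two real variables and one binary variable.*

*Proof.* Let $M:=32/(\kappa\kappa_m\varrho)$ and $t_0:=2r_0$, and consider

$$
\text{minimize}\quad M^2s^2+t^2-z\qquad\text{subject to}\quad t\le t_0(1-z),\quad z\in\{0,1\}.
$$

Start at $(s_0,t_0,0)$ with $s_0\in(0,t_0/M)\setminus G$. We show by induction that $z^k=0$, $s_k\notin G$, $m_k\le4t_k^2$, and that the first radius of iteration $k$ is less than $t_k$. This holds for $k=0$.

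Suppose it holds up to $k$. Since $z=1$ requires $t\le0$, the subproblem with trial radius $\Delta$ has the unique solution $w=(s_k-\Delta\operatorname{sign}s_k,\ t_k-\Delta,\ 0)$. It satisfies

$$
\Psi(x^k;\Delta)=2\Delta(M^2|s_k|+t_k),\qquad
\frac{m_k-f(w)}{\Psi(x^k;\Delta)}\ge1-\frac{(M^2+1)\Delta}{2t_k}. \tag{2}
$$

Thus some radius $\Delta_k$ is accepted, $z^{k+1}=0$ and $s_{k+1}\notin G$.

Both $f(x^k)$ and $f(x^{k+1})$ are at most $m_k\le4t_k^2$. Hence $|s_k|,|s_{k+1}|\le2t_k/M$, which gives $\Delta_k\le4t_k/M$ and $t_{k+1}\ge(1-4/M)t_k$. The next radius is therefore at most $\Delta_k/\kappa\le t_k/8<t_{k+1}$.

It remains to bound $m_{k+1}$. If $M|s_k|\ge t_k$, then

$$
m_{k+1}\le4t_k^2-2\kappa_m\varrho Mt_k\Delta_k\le4t_k^2-8t_k\Delta_k\le4t_{k+1}^2 .
$$

Otherwise $f(x^k)<2t_k^2$. With $t_{-1}:=t_0$, the definition of $m_k$ then yields

$$
m_{k+1}\le m_k\le(4-2\kappa_m)t_{k-1}^2\le4(1-4/M)^4t_{k-1}^2\le4t_{k+1}^2 .
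$$

This completes the induction.

We have $\sum_k\Delta_k\le t_0$. If $\inf_kt_k>0$, then by (2) all radii below some positive threshold have ratio at least $\varrho_2$ and are never reduced. This would bound $\Delta_k$ away from zero, a contradiction. So $t_k\to0$, and $|s_k|\le2t_k/M$ gives $x^k\to0$. The point $(0,0,1)$ is feasible, whence $\Psi(0;\Delta)\ge1$ for all $\Delta$. ∎

The proof in [5] relies on the inequality $\Psi(x;\Delta)\ge(\Delta/\delta)\Psi(x;\delta)$ for noncritical $x$ and $\Delta\le\delta$, stated in its Lemma 2.7. That inequality comes from shrinking a feasible step, which need not preserve integrality. In the example above, $\Psi(x^k;t_k)\ge1$ while $\Psi(x^k;t_k/2)\to0$.

The reset rule does give critical limits, as Remark 3.6 will show, but it can repeat the same rejections many times.

**Example 2.5.** Let $\kappa_m=1$ and start every iteration from the radius $r_0$. For small $\varepsilon>0$, minimize $s^2/2+2\varepsilon t$ subject to $t\ge0$, from $t_0=1/\varepsilon$ and $s_0\in(0,\varepsilon)\setminus G$. The gradient is 1-Lipschitz and the initial optimality gap is at most 3.

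As long as $t_k\ge r_0$, we have $\Psi(x^k;\Delta)=(|s_k|+2\varepsilon)\Delta$ for all $\Delta\le r_0$. A radius is accepted exactly when $\Delta\le2(1-\varrho)(|s_k|+2\varepsilon)$. Hence

$$
|s_{k+1}|\le\max\{|s_k|,\ (1-2\varrho)|s_k|+4(1-\varrho)\varepsilon\}.
$$

By induction $|s_k|\le2\varepsilon/\varrho$ and $\Delta_k\le4\varepsilon/\varrho$. There are thus $\Omega(\varepsilon^{-2})$ such iterations, each with $\Omega(\log\varepsilon^{-1})$ rejections. The method solves $\Omega(\varepsilon^{-2}\log\varepsilon^{-1})$ subproblems before $\Psi(x^k;\Delta)\le\varepsilon\Delta$ holds for any $\Delta\in(0,r_0]$. ∎

Large radii must therefore be revisited, but doing so at every iteration is wasteful. A rejection at a point $y$ with radius $r$ gives a lower bound for $f$ on all of $\mathcal X(y,r)$. This bound remains useful while the iterates stay well inside that region, so we keep a record of it.

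## 3 Sequential mixed-integer linearization with records

We state the method first, and then study its accumulation points, its cost and its iterates.

### 3.1 Algorithm

The radii are $r_j:=\kappa^jr_0$ for $j\in\mathbb N=\{0,1,\dots\}$. The set $J$ lists those with a valid record, and $y^j$ is the point at which $r_j$ was last rejected. The method always tries the largest radius without a valid record.

> **Algorithm 3.1.**
> *Data:* $r_0>0$; $\varrho,\kappa\in(0,1)$; $\kappa_m,\theta\in(0,1]$; $\eta\ge0$.
> *Input:* $x^0\in\mathcal X$ and $\delta\in[0,r_0)$.
>
> Set $m_0\gets f(x^0)$ and $J\gets\emptyset$. For $k=0,1,2,\dots$:
>
> 1. Select $j\gets\min(\mathbb N\setminus J)$. If $r_j\le\delta$, return $x^k$.
> 2. Compute $w\in\mathcal X(x^k,r_j)$ with $p:=\langle\nabla f(x^k),x^k-w\rangle\ge\theta\,\Psi(x^k;r_j)$. If $p=0$, return $x^k$.
> 3. If $m_k-f(w)<\varrho p+\eta r_j^2$, set $y^j\gets x^k$ and $J\gets J\cup\{j\}$, and go to Step 1.
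> 4. Set $x^{k+1}\gets w$, $\Delta_k\gets r_j$, $p_k\gets p$ and $m_{k+1}\gets(1-\kappa_m)m_k+\kappa_mf(w)$.
> 5. Set $J\gets\{i\in J\mid\|x^{k+1}-y^i\|_{\rm PL}\le r_i/2\}$.

Step 2 lets the MILP solver stop at a fixed relative gap. The averaged merit value is that of [5] and goes back to [18]. The term $\eta r_j^2$ is borrowed from direct search; see, e.g., [16]. For $\theta=1$ and $\eta=\delta=0$, the algorithm differs from that of [5], run with zero tolerance, only in the choice of radii.

### 3.2 Convergence analysis

We begin with the merit values. We then show what the records certify and how often they must be renewed.

**Lemma 3.1** (descent). *Every accepted step satisfies*

$$
f(x^{k+1})\le m_{k+1}\le m_k-\kappa_m(\varrho p_k+\eta\Delta_k^2). \tag{3}
$$

*If there are infinitely many iterates, then $m_k$ and $f(x^k)$ have a common limit in $[-\infty,\infty)$.*

*Proof.* Acceptance means $f(x^{k+1})\le m_k-\varrho p_k-\eta\Delta_k^2$, and (3) follows from Step 4. If $m_k\to-\infty$, so does $f(x^k)\le m_k$. Otherwise use $f(x^{k+1})=m_k+(m_{k+1}-m_k)/\kappa_m$. ∎

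Put $\gamma:=\theta(1-\varrho)$. For a convex set $U$ and a constant $L$, define

$$
\Gamma_U(\Delta):=\frac{\eta(2\Delta/\kappa)^2+3E_U(2\Delta/\kappa)}{\gamma},\qquad
\sigma:=\frac{4\eta+6L}{\gamma\kappa^2}. \tag{4}
$$

Then $\Gamma_U(\Delta)=o(\Delta)$ if $U$ is bounded, and $\Gamma_U(\Delta)\le\sigma\Delta^2$ if $\nabla f_1$ is $L$-Lipschitz on $U$.

**Lemma 3.2** (records). *Suppose that Step 1 selects $j$ at $x^k$, and let the convex set $U$ contain all points within distance $3r_0/2$ of $u^k$. If $j\ge1$, then for all $\Delta\in[r_j/2,r_0/2]$*

$$
m_k-\inf_{\mathcal X(x^k,\Delta)}f\le\Gamma_U(\Delta)\qquad\text{and}\qquad\Psi(x^k;\Delta)\le\Gamma_U(\Delta). \tag{5}
$$

*For any $j$, if Step 2 then produces the value $p$, we have*

$$
\Psi(x^k;\Delta)\le\max\{p/\theta,\ \Gamma_U(\Delta)\}\qquad\text{for all }\Delta\in(0,r_0/2]. \tag{6}
$$

*Proof.* For (5), choose $i<j$ with $r_{i+1}\le2\Delta\le r_i$. Write $r:=r_i\le2\Delta/\kappa$ and $E:=E_U(r)$. Since $i\in J$, the radius $r$ was rejected at an iterate $y=x^\ell$ with $\ell\le k$ and $\|x^k-y\|_{\rm PL}\le r/2$.

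Let $w'$ and $p'$ be the trial point and the predicted decrease of that attempt. We have $f(w')\le f(y)-p'+E$ and $m_\ell-f(w')<\varrho p'+\eta r^2$. Therefore

$$
m_\ell-f(y)+(1-\varrho)p'\le\eta r^2+E .
$$

Because $m_\ell\ge f(y)$, $\gamma\le1$ and $p'\ge\theta\Psi(y;r)$, it follows that

$$
m_\ell-f(y)+\Psi(y;r)\le(\eta r^2+E)/\gamma .
$$

Any $w\in\mathcal X(x^k,\Delta)$ lies in $\mathcal X(y,r)$, so $f(w)\ge f(y)-\Psi(y;r)-E$. With $m_k\le m_\ell$ we obtain

$$
m_k-f(w)\le(\eta r^2+E)/\gamma+E .
$$

Moreover, $\langle\nabla f(x^k),x^k-w\rangle\le f(x^k)-f(w)+E\le m_k-f(w)+E$. This proves (5).

For (6), if $\Delta\le r_j$ then $\Psi(x^k;\Delta)\le\Psi(x^k;r_j)\le p/\theta$. If $r_j<\Delta\le r_0/2$, then $j\ge1$ and (5) applies. ∎

**Lemma 3.3** (well-definedness). *Each iteration solves finitely many subproblems.*

*Proof.* Otherwise $x^k$ stays fixed while the selected indices tend to infinity. By (5) and Lemma 2.2, $x^k$ is critical. Then $p=0$ for large $j$, and the algorithm returns. ∎

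**Lemma 3.4** (counting). *Let $N_i$ be the number of subproblems solved with radius $r_i$. If the first of them occurs in iteration $k_i$, then*

$$
N_i\le1+\frac2{r_i}\sum_{k\ge k_i}\Delta_k .
$$

*Proof.* Consider two consecutive uses of $r_i$, in iterations $k\le k'$. If the first is accepted, then $k<k'$ and $\Delta_k=r_i$. If it is rejected, its record is deleted before the second use. Then $\|x^\ell-x^k\|_{\rm PL}>r_i/2$ for some $\ell\in(k,k']$.

In both cases $\sum_{\ell=k}^{k'-1}\Delta_\ell>r_i/2$. These index ranges are disjoint for different pairs of consecutive uses, and summing over the pairs gives the claim. ∎

We can now give the corrected and strengthened form of [5, Theorem 3.7].

**Theorem 3.5.** *Assume (H1)–(H2), and run Algorithm 3.1 with $\delta=0$ from any $x^0\in\mathcal X$. Exactly one of the following holds.*

1. *There are infinitely many iterates and $f(x^k)\to-\infty$.*
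2. *The algorithm returns a critical point.*
3. *There are infinitely many iterates, $f(x^k)$ has a finite limit, and every accumulation point is feasible and critical.*

*Moreover, let $\bar x$ be the returned point or an accumulation point. If $\nabla f_1$ is $L$-Lipschitz on the ball $U$ of radius $2r_0$ about $\bar u$, then $\bar x$ is $\sigma$-stable on $(0,r_0/2)$, with $\sigma$ as in (4).*

*Proof.* A return occurs only with $p=0$. The returned point is then critical, and its stability follows from (6).

If there is no return, Lemmas 3.3 and 3.1 give either the first outcome or a finite limit of $m_k$ and $f(x^k)$. In the latter case $p_k\to0$ by (3). Let $x^k\to\bar x$ along a subsequence. The point $\bar x$ is feasible because $\mathcal X$ is closed.

Fix $0<\Delta<\Delta'\le r_0/2$ and $w\in\mathcal X(\bar x,\Delta)$. Far enough along the subsequence, $w\in\mathcal X(x^k,\Delta')$ and $\|u^k-\bar u\|\le r_0/2$. So (6) gives

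$$
\langle\nabla f(x^k),x^k-w\rangle\le\max\{p_k/\theta,\ \Gamma_U(\Delta')\}.
$$

Passing to the limit and maximizing over $w$ yields $\Psi(\bar x;\Delta)\le\Gamma_U(\Delta')$. With $\Delta'=2\Delta\downarrow0$, Lemma 2.2 shows that $\bar x$ is critical. In the Lipschitz case, letting $\Delta'\downarrow\Delta$ gives stability. ∎

**Remark 3.6.** The same argument proves [5, Theorem 3.7] for the reset rule, under (H1)–(H2) alone. Let $2\Delta$ be at most the first radius of an iteration. Once the trial radius has fallen below $\Delta$, some radius in $[2\Delta,2\Delta/\kappa]$ has been rejected at $x^k$ itself. The proof of Lemma 3.2 uses nothing else, provided that $U$ contains the trial points. Hence Lemma 3.3 persists, (6) holds for $k\ge1$ and $\Delta\le\Delta_{\min}/2$, and the passage to the limit is unchanged.

### 3.3 Number of subproblems

The next bound counts all MILPs, including the rejected ones. It does not depend on the number of integer configurations or on the geometry of $\mathcal X$. The final step uses the penalty from Ekeland's variational principle [7].

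**Theorem 3.7.** *Suppose that $\nabla f_1$ is $L$-Lipschitz on $\mathbb R^d$ and that $f(x^0)-\inf_{\mathcal X}f\le D$. Let $\eta>0$ and $0<\delta\le r_0/4$.*

*(i) Algorithm 3.1 returns a point $x$ that is $\sigma$-stable on $[\delta/2,r_0/2]$, and the number of subproblems is at most*

$$
\Big\lceil\log_{1/\kappa}\frac{r_0}{\delta}\Big\rceil+\frac{2D}{(1-\kappa)\kappa_m\eta\,\delta^2}.
$$

*(ii) With two further exact solves, compute $\lambda:=\Psi(x;2\delta)/\delta$ and*

$$
\hat x\in\operatorname*{arg\,min}_{w\in\mathcal X(x,2\delta)}\ \langle\nabla f(x),w\rangle+\lambda\|w-x\|_{\rm PL}, \tag{7}
$$

*taking $\hat x=x$ if $\lambda=0$. Then*

$$
\frac{\Psi(\hat x;\Delta)}{\Delta}\le5\sigma\max\{\delta,\Delta\}\qquad\text{for all }\Delta\in(0,r_0/4].
$$

*Proof.* (i) All radii used exceed $\delta$, so (3) gives

$$
\sum_k\Delta_k\le\frac1\delta\sum_k\Delta_k^2\le\frac{D}{\kappa_m\eta\delta}.
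$$

There are $\lceil\log_{1/\kappa}(r_0/\delta)\rceil$ radii above $\delta$, and their reciprocals sum to at most $1/((1-\kappa)\delta)$. Summing Lemma 3.4 over these radii proves the count. Stability follows from (5) after a return in Step 1, and from (6) after a return in Step 2.

(ii) A minimizer exists by Lemma 2.1, and $\lambda\le4\sigma\delta$ by (i). Comparison with $w=x$ gives

$$
0\le\lambda\|\hat x-x\|_{\rm PL}\le\langle\nabla f(x),x-\hat x\rangle\le\lambda\delta ,
$$

so $\|\hat x-x\|_{\rm PL}\le\delta$. Let $w\in\mathcal X(\hat x,\Delta)$. If $\Delta\le\delta$, then $w$ is feasible in (7), and the triangle inequality gives

$$
\langle\nabla f(x),\hat x-w\rangle\le\lambda\Delta\le4\sigma\delta\Delta .
$$

If $\delta<\Delta\le r_0/4$, then

$$
\langle\nabla f(x),\hat x-w\rangle\le\langle\nabla f(x),x-w\rangle\le\Psi(x;2\Delta)\le4\sigma\Delta^2 .
$$

Replacing $\nabla f(x)$ by $\nabla f(\hat x)$ changes the left-hand sides by at most $L\delta\Delta\le\sigma\delta\Delta$. ∎

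For a polyhedral norm, (7) is again a MILP. Given a small $\varepsilon>0$, the choice $\delta=\varepsilon/(5\sigma)$ yields

$$
\Psi(\hat x;\Delta)\le\varepsilon\Delta\qquad\text{for all }\ 0<\Delta\le\varepsilon/(5\sigma) \tag{8}
$$

after $O(\varepsilon^{-2})$ MILPs. With $\eta=L$ and $r_0=4\delta$ the count is $O(1+LD/\varepsilon^2)$, where the constant depends only on $\varrho,\kappa,\kappa_m,\theta$.

### 3.4 Convergence of the iterates

Let $\mathcal N_{P_z}$ denote the normal cone of $P_z$. We say that (P) has *Łojasiewicz exponent* $\alpha\in[1/2,1)$ at $\bar u$ if, for every $z$ with $\bar u\in P_z$, there is $c>0$ such that

$$
f_1(v)-f_1(\bar u)\le c\,\operatorname{dist}_*\big(-\nabla f_1(v),\mathcal N_{P_z}(v)\big)^{1/\alpha}\qquad\text{for all }v\in P_z\text{ near }\bar u. \tag{9}
$$

On any polyhedron, (9) holds with some $\alpha<1$ if $f_1$ is real analytic or semialgebraic [3]. It holds with $\alpha=1/2$ if $f_1$ is quadratic, convex or not [10]. All slices share the matrix $A$, so they have only finitely many local shapes at $\bar u$. A common exponent therefore exists in these cases.

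The summation argument below is the standard one [1], applied to merit values as in [8]. The gradient estimate it requires comes from the records.

**Theorem 3.8.** *Let $\nabla f_1$ be locally Lipschitz, $\eta>0$ and $\delta=0$. Suppose that Algorithm 3.1 generates infinitely many iterates with an accumulation point $\bar x$, and that (P) has Łojasiewicz exponent $\alpha$ at $\bar u$. Then $\sum_k\Delta_k<\infty$ and $u^k\to\bar u$.*

*As $\tau\downarrow0$, the number of subproblems solved before a radius $r_j\le\tau$ is first selected is*

$$
O(\log\tau^{-1})\quad\text{if }\alpha=\tfrac12,\qquad O(\tau^{1/\alpha-2})\quad\text{if }\alpha>\tfrac12 .
$$

*From that moment on, $\|u^k-\bar u\|=O(\tau^{1/\alpha-1})$.*

*Proof.* By Lemma 3.1, $e_k:=m_k-f(\bar x)$ decreases strictly to zero. Take $Z$ from Lemma 2.1 for $\mathcal X(\bar x,1)$, and let

$$
Z_0:=\{z\in Z\mid\bar u\in P_z,\ f(\bar u,z)\le f(\bar x)\}.
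$$

Since $Z$ is finite, there is $R\in(0,\min\{1,r_0\})$ with two properties.

- For $z\in Z_0$, inequality (9) holds with a common $c$ whenever $\|v-\bar u\|\le2R$.
- For $z\in Z\setminus Z_0$, every $v\in P_z$ with $\|v-\bar u\|\le R$ satisfies $f(v,z)>f(\bar x)+R$.

Call iteration $k$ *close* if $\|u^k-\bar u\|\le R$ and $e_k\le R$. We claim that there is a constant $C$ such that

$$
e_k^\alpha\le Cr_j\qquad\text{whenever }j\text{ is selected in a close iteration }k. \tag{10}
$$

If $r_j>R$, any $C\ge1/R$ will do. Otherwise $j\ge1$. Put $\Delta:=r_j/2$, and define $\sigma$ by (4) with a Lipschitz constant on the ball of radius $3r_0$ about $\bar u$. Choose $z\in Z$ with $u^k\in P_z$ and $f(u^k,z)\le f(x^k)\le m_k$. The second property forces $z\in Z_0$.

Let $v$ minimize $f_1+2\sigma\Delta\|\cdot-u^k\|$ over the points of $P_z$ within distance $\Delta$ of $u^k$. By minimality and (5),

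$$
f(v,z)+2\sigma\Delta\|v-u^k\|\le m_k\le f(v,z)+\sigma\Delta^2 .
$$

Hence $\|v-u^k\|\le\Delta/2$ and the distance constraint is inactive. The optimality condition at $v$ gives $\operatorname{dist}_*(-\nabla f_1(v),\mathcal N_{P_z}(v))\le2\sigma\Delta$. Using $z\in Z_0$ and (9), we get

$$
e_k\le f(v,z)-f(\bar u,z)+\sigma\Delta^2\le c(2\sigma\Delta)^{1/\alpha}+\sigma\Delta^2 .
$$

Since $1/\alpha\le2$ and $\Delta\le1$, this proves (10).

In a close iteration, (10), (3) and concavity give

$$
\Delta_k\le\frac{C\Delta_k^2}{e_k^\alpha}\le\frac{C(e_k-e_{k+1})}{\kappa_m\eta\,e_k^\alpha}\le C'\big(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\big),\qquad C':=\frac{C}{(1-\alpha)\kappa_m\eta}.
$$

Choose $k'$ with $e_{k'}\le R$ and $\|u^{k'}-\bar u\|+C'e_{k'}^{1-\alpha}\le R$. By induction every iteration $k\ge k'$ is close, and $\sum_{\ell\ge k}\Delta_\ell\le C'e_k^{1-\alpha}$. In particular $u^k\to\bar u$.

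If $r_i$ is selected in an iteration $k\ge k'$, then (10) yields

$$
\sum_{\ell\ge k}\Delta_\ell\le C'(Cr_i)^{1/\alpha-1}.
$$

This proves the distance estimate. With Lemma 3.4 it also gives $N_i=O(r_i^{1/\alpha-2})$ for every radius first used in an iteration $k\ge k'$. The remaining radii are finitely many, and each has $N_i<\infty$ by the same lemma. Summing over $r_i>\tau$ finishes the proof. ∎

For quadratic $f_1$, the number of uses of each radius is thus uniformly bounded, and $u^k$ converges linearly in the number of MILPs. If the integer variables are bounded, then $(\bar u,z^k)$ is an accumulation point, and hence critical, for all large $k$.

## 4 Worst-Case Instances

One might hope to save MILPs through richer models, acceleration, or the fixed-integer refinement steps of [5]. We show that, in a black-box model, none of these improves the worst-case order.

A *black-box method* knows $f$ and $x^0$ and may use randomness. It learns about $\mathcal X$ only through queries. A query is a lower semicontinuous convex function $\mu\colon\mathbb R^d\to\mathbb R\cup\{\infty\}$. The answer is the lexicographically smallest minimizer $(u,z)$ of $\mu(u)+\langle f_2,z\rangle$ over $\mathcal X$, together with the whole slice $P_z$. If the optimal value is infinite, only that fact is reported.

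The subproblems (1) and (7) are queries, and so are subproblems with convex quadratic or cutting-plane models of $f_1$. All other computation is free, including global minimization of $f$ over the returned slices.

Our construction adapts the chain functions of Carmon, Duchi, Hinder and Sidford [4]. Hiding a chain from proximal queries by randomization appears in [17]. Here the chain is encoded in the feasible set, and the objective is a known quadratic.

**Theorem 4.1.** *Let the norm be $\ell_1$ or $\ell_\infty$. Let $L,D,\varepsilon>0$ and $0<\delta\le\varepsilon/L$, and suppose that*

$$
T:=\Big\lfloor\frac{LD}{1024\,\varepsilon^2}\Big\rfloor-1\ge1 .
$$

*There is a finite family of instances of (P), with compact feasible sets, a common starting point and a common quadratic objective, such that $\nabla f_1$ is $L$-Lipschitz, $f(x^0)-\min_{\mathcal X}f\le D$, and the following holds. Every black-box method with fewer than $T$ queries has, on some instance, probability at most $1/10$ of returning a point $x\in\mathcal X$ that satisfies*

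$$
\Psi(x;\Delta)\le\varepsilon\Delta\qquad\text{for some }\Delta\in[\delta,\varepsilon/L]. \tag{11}
$$

*Proof.* Rescaling $u$ and $f$ preserves $LD/\varepsilon^2$, so we may assume $L=256$ and $\varepsilon=1/2$. Then $T+1\le D$ and $\delta\le1/512$. We write $|\cdot|$ for the Euclidean norm.

*The instances.* Let $d\ge T+80T^2(T+1)$ be a power of two. For the $\ell_1$ norm put $Q:=I$. For the $\ell_\infty$ norm put $Q:=H/d$, where $H$ is a Hadamard matrix of order $d$. In both cases

$$
|Qu|\le\|u\|\qquad\text{and}\qquad\|Q^{-1}\xi\|\le\|\xi\|_1. \tag{12}
$$

We use the coordinates $\xi=Qu$ and the polytope $S:=\{\xi\in[0,1]^d\mid\sum_l\xi_l\le T+1\}$.

Let $\phi$ be the $C^1$ function that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, with $\phi''=64$ on $(1/4,3/8)$ and $\phi''=-64$ on $(3/8,1/2)$. Then $0\le\phi'\le8$. For a list $\pi=(\pi_1,\dots,\pi_T)$ of distinct indices in $\{1,\dots,d\}$ and for $0\le t\le T$, define

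$$
g_t(\xi):=\sum_{l=1}^d\xi_l-2\sum_{i=1}^t\phi(\xi_{\pi_{i-1}})\,\xi_{\pi_i},\qquad V_t(\xi):=g_t(\xi)+128|\xi|^2,
$$

with the convention $\xi_{\pi_0}:=1$. On $[0,1]^d$, the piecewise Hessian of $g_t$ has absolute row sums at most $128+16+16=160$. Hence $V_t$ is strongly convex there with modulus $96$.

Let $1/h$ be a positive integer and $\mathcal A:=\{0,h,\dots,1-h\}^d$. For $a\in\mathcal A$ put $c_t(a):=h\lfloor V_t(a)/h\rfloor$. Choose $h$ so small that, for all $\pi$, $t$ and $a$,

$$
|c_t(a)-V_t(\xi)|\le\delta/16\qquad\text{whenever }\xi\in a+[0,h]^d. \tag{13}
$$

Introduce a binary variable $z_a$ for each $a\in\mathcal A$, and one integer variable $z_\circ$. Let $\mathcal X_t$ be the compact mixed-integer linear set given by

$$
Qu\in S,\qquad\sum_az_a=1,\qquad Qu-\sum_az_a\,a\in[0,h]^d,\qquad hz_\circ=\sum_az_a\,c_t(a).
$$

It depends only on $\pi_1,\dots,\pi_t$, and every $\xi\in S$ extends to a point of $\mathcal X_t$. The instance associated with $\pi$ is

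$$
\mathcal X:=\mathcal X_T,\qquad f(u,z):=-128|Qu|^2+hz_\circ .
$$

Its gradient is 256-Lipschitz by (12). The starting point has $u=0$, selects $a=0$ and has $z_\circ=0$, so $f(x^0)=0$. On $\mathcal X$ we have $|f-g_T|\le\delta/16$ and $g_T\ge-T$. The initial gap is therefore at most $D$.

*Feasible points with $\xi_{\pi_T}<1/2$ violate (11).* Let $x$ be such a point and let $\Delta\in[\delta,1/512]$. If the coordinates of $\xi$ outside $\pi$ sum to at least $\Delta$, lower them by a total of $\Delta$, keeping them nonnegative. Otherwise raise $\xi_{\pi_i}$ by $\Delta$, where $i$ is the first index with $\xi_{\pi_i}<1/2$. In that case $\phi(\xi_{\pi_{i-1}})=1$, and the new coordinate sum is at most $T+\Delta$.

Either way we obtain $\xi'\in S$ with $\|\xi'-\xi\|_1=\Delta$ and $g_T(\xi')\le g_T(\xi)-\Delta$. By (12), a feasible extension $w$ of $\xi'$ lies in $\mathcal X(x,\Delta)$. Therefore

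$$
\Psi(x;\Delta)\ge f(x)-f(w)-128|\xi'-\xi|^2\ge\Delta-\frac\delta8-128\Delta^2\ge\frac58\Delta>\varepsilon\Delta .
$$

*The answer to one query.* Fix $t\in\{1,\dots,T\}$ and a query $\mu$, regarded as a function of $\xi$. Let $\zeta$ minimize $\mu+V_{t-1}$ over $S$. If $\mu\equiv\infty$ on $S$, set $\zeta:=0$. We claim:

$$
\text{if }\zeta_{\pi_i}\le1/8\text{ for all }i\ge t,\text{ then }\mathcal X_t\text{ and }\mathcal X_T\text{ give the same answer to }\mu. \tag{14}
$$

This is clear if $\mu\equiv\infty$ on $S$. Otherwise let $t'\in\{t,T\}$. The chain terms with $i>t$ vanish near $\zeta$. The gradient of the term $i=t$ at $\zeta$ has at most two nonzero entries, each of absolute value at most 2. Hence $|\nabla V_{t'}(\zeta)-\nabla V_{t-1}(\zeta)|\le3$.

Optimality of $\zeta$ gives $\mu(\xi)\ge\mu(\zeta)-\langle\nabla V_{t-1}(\zeta),\xi-\zeta\rangle$ on $S$. Adding the strong convexity inequality for $V_{t'}$, we obtain

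$$
(\mu+V_{t'})(\xi)-(\mu+V_{t'})(\zeta)\ge48|\xi-\zeta|^2-3|\xi-\zeta|\qquad\text{for all }\xi\in S.
$$

For $|\xi-\zeta|\ge1/10$, the right-hand side is at least $0.18>\delta/8$. By (13), every minimizer of the query over $\mathcal X_{t'}$ thus satisfies $|\xi-\zeta|<1/10$.

In that region, the selected grid point satisfies $a_{\pi_i}\le\xi_{\pi_i}<1/4$ for all $i\ge t$, so $c_t(a)=c_T(a)$. The sets $\mathcal X_t$ and $\mathcal X_T$ therefore coincide there and have the same minimizers. The returned slice is $Q^{-1}(S\cap(a+[0,h]^d))$ in both cases. This proves (14).

*A random instance.* Fix the random choices of the method and draw $\pi$ uniformly. We may assume that exactly $T-1$ queries are made. Consider the auxiliary run in which query $t$ is answered using $\mathcal X_t$.

For $t<T$, let $\zeta^t$ be the point $\zeta$ associated with query $t$. Let $\zeta^T$ be the $\xi$-part of the output if it lies in $S$, and $0$ otherwise. Each $\zeta^t$ depends only on $\pi_1,\dots,\pi_{t-1}$. It lies in $S$, so at most $8(T+1)$ of its coordinates exceed $1/8$.

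Given $\pi_1,\dots,\pi_{t-1}$, each $\pi_i$ with $i\ge t$ is uniform on more than $d-T$ indices. A union bound yields

$$
\Pr\big[\zeta^t_{\pi_i}>1/8\text{ for some }1\le t\le i\le T\big]\le\frac{8T^2(T+1)}{d-T}\le\frac1{10}.
$$

Outside this event, (14) shows by induction that the true run equals the auxiliary run. Its output is then infeasible or has $\xi_{\pi_T}\le1/8$, so it fails. Averaging over the random choices of the method gives a list $\pi$ for which the success probability is at most $1/10$. ∎

Take $\eta=L$ in (4), and prescribe any radius $0<\Delta\le\varepsilon/(5\sigma)$. By (8) and Theorem 4.1, the worst-case number of queries needed to reach $\Psi(x;\Delta)\le\varepsilon\Delta$ is $\Theta(LD/\varepsilon^2)$ as $LD/\varepsilon^2\to\infty$. Algorithm 3.1 followed by (7) attains this order for all such radii at once.

## 5 Final remarks

The lower bound concerns black-box access to $\mathcal X$, and its instances grow with $LD/\varepsilon^2$. Better bounds may hold in fixed dimension, or for methods that inspect the constraints or change the costs of the integer variables. We have not compared the radius rules numerically.

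Lemmas 3.2 and 3.4 use no property of the feasible set. The same records could therefore be tried in other methods that rely on resets, such as those for complementarity constraints and integer optimal control.
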